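# Unification and Admissibility in the Lambek Calculus Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid Lambek grammars are learnt from structured examples by unifying types. When an example is a plain string, the learner must instead find a substitution that makes a sequent derivable. We prove that no algorithm decides whether finitely many sequents have such a substitution in Lambek's calculus of 1958. This holds without constants or parameters, so admissibility of rules is undecidable too. For the product-free calculus we prove undecidability with the sentence type as the only constant. Consequently, no algorithm decides whether some rigid Lambek grammar generates a given set of structures together with a fixed finite set of strings.

**Key-words:** Lambek calculus, unification, admissible rules, grammatical inference, undecidability

## 1 Introduction

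> *All grammars leak.*
>
> Edward Sapir, *Language* (1921)

A learner of categorial grammars works with unknowns. It gives each word a type containing variables and instantiates them as examples arrive. Bonato [Bon06] proved that rigid Lambek grammars, which assign one type to each word, can be learnt in this way from sentences that come with their proof trees. He closed by asking for models of learning that need less structure in the input.

A sentence without a tree does not say which types must be equal. It says only that a certain sequent must be derivable. The learner therefore meets a problem about the logic itself: given finitely many sequents, is there a substitution that makes all of them derivable? This is unification modulo the Lambek calculus, and it is a special case of deciding whether a rule is admissible. We show that both problems are undecidable.

Section 2 fixes the basic notions, and Section 3 places our results among earlier ones. Section 4 encodes computations by inequalities between words. Section 5 proves the main theorem. Section 6 treats the product-free calculus, and Section 7 returns to learning.

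## 2 Basic Notions

### 2.1 Lambek Calculus

Types are built from atoms by $\backslash$, $/$ and $\cdot$. We write $\mathbf L$ for the associative calculus of [Lam58], whose sequents $\Gamma\vdash A$ have nonempty antecedents. Its product-free fragment is $\mathbf L_{\backslash/}$. The calculus $\mathbf L^*$ allows empty antecedents, and $\mathbf L_1$ also has a unit. Derivability is decidable in all four. We write $A^n$ for the product of $n$ copies of $A$.

**Definition 2.1 (Residuated Semigroup).** A residuated semigroup is a poset with an associative product and two divisions such that
$$xy\le z\iff x\le z/y\iff y\le x\backslash z.$$
If the product has a unit $1$, it is a residuated monoid.

The calculus $\mathbf L$ is sound for residuated semigroups, and $\mathbf L^*$ and $\mathbf L_1$ are sound for residuated monoids.

Throughout, $e$ abbreviates the type $z/z$, where $z$ is a variable. The next argument goes back to [Lam58]; see also [Pen94].

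**Lemma 2.2.** *If $A$ is built from $e$ by the three connectives, then there is a type $Z$ such that $A\vdash Z$ and $e\vdash Z$ in $\mathbf L$.*

*Proof.* Write $A\sim B$ when $A$ and $B$ derive a common type. If $D\vdash A$ and $D\vdash B$, then both $A$ and $B$ derive $((D/A)\backslash D)/(B\backslash D)$. It follows that $\sim$ is transitive, so it is the equivalence generated by $\vdash$. Each connective is monotone or antitone in each argument, so $\sim$ is a congruence. Since $e\cdot e\vdash e$, $e\vdash e/e$ and $e\vdash e\backslash e$, induction gives $A\sim e$. ∎

### 2.2 Substitutions, Unifiers, Admissible Rules

Every atom is a variable unless it is declared a constant. Substitutions replace variables by types.

**Definition 2.3 (Unifier).** A *system* is a finite set of sequents. A *unifier* of a system is a substitution that makes all its sequents derivable.

**Definition 2.4 (Admissible Rule).** A rule consists of finitely many sequents as premises and one as conclusion. It is *admissible* if every unifier of the premises unifies the conclusion.

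A unifiable system has a solution in every model of the calculus, for every choice of values for the constants. To obtain one, evaluate the substituted types, giving their variables arbitrary values.

**Example 2.5.** In $\mathbf L^*$ the types $e\cdot e$, $e/e$ and $e\backslash e$ are interderivable with $e$. Hence every system without constants is unified by sending all variables to $e$. In $\mathbf L$ this fails: $X\vdash X\cdot X$ has no solution in the model of Section 5.1.

## 3 How Far Does Unification Go?

### 3.1 Results on Learning

Buszkowski and Penn [BP90] inferred classical categorial grammars from structures by syntactic unification. Kanazawa [Kan98] proved convergence and extended the method to strings, using the fact that a string has finitely many functor-argument structures. Lambek grammars were learnt from structures in [Bon06, BR13].

Foret and Le Nir [FL02] showed that rigid Lambek grammars cannot be identified in the limit from strings. That result concerns infinite presentations and does not say whether a finite sample can be fitted effectively. Foret [For01] combined substitution with deduction and gave a group-theoretic criterion for a modified notion of unification.

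### 3.2 Results on the Calculus

Buszkowski [Bus82] proved that derivability from finitely many extra axioms is undecidable. Emms [Emm95] proved undecidability for a calculus with quantifiers over types. A unifier, by contrast, must work in the unextended calculus.

On the positive side, Safiullin [Saf07] showed that admissible rules with premises of a simple form are derivable. A recent undecidability proof for unification in the modal logic K [Paw26] uses Boolean connectives, which we lack. We know of no published decision of the general problems for $\mathbf L$.

### 3.3 Our Results

We prove three results.

- Unifiability and admissibility in $\mathbf L$ are undecidable without constants (Theorem 5.5 and Corollary 5.6).
- With one constant, unifiability is undecidable in $\mathbf L_{\backslash/}$, $\mathbf L^*$ and $\mathbf L_1$ (Theorem 6.3).
- It is undecidable whether a sample of structures and strings is generated by some rigid Lambek grammar (Theorem 7.2).

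The main difficulty is that a variable may be replaced by any type at all. We control this with a model in which suitable inequalities force each unknown to be a finite word. Without constants, even the letters of these words have to be defined. The ban on empty antecedents makes this possible, but in a model where every word lies below all shorter ones. A final construction repairs that leak by forcing lengths to agree.

Several ingredients are borrowed. Boolean constraints were encoded by inequalities over a poset in [PT96]. Comparing a computation with a shift of itself is familiar from [Pla95]. Alternating idempotent types appear in [FL02]. Our basic algebra lies inside Lambek's pregroup of monotone maps [Lam99], among the periodic maps of [GJ12]. Wreath products, lexicographic products and conuclei are standard constructions; see [GJKO07] for conuclei.

## 4 Word Systems

### 4.1 A Monoid of Roundings

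Let $a,b:\mathbb Z\to\mathbb Z$ round upwards to an even and to an odd integer, respectively. Put
$$K=\{\mathrm{id}\}\cup\{a+k,\ b+k : k\in\mathbb Z\},$$
with the pointwise order and the product $xy=x\circ y$. This set is closed under products because each map other than $\mathrm{id}$ takes values of one parity.

The *height* of $x$ is $\mathrm{ht}(x)=x(0)+x(1)-1$. Thus $\mathrm{id}$ has height $0$, and $a+k$ and $b+k$ have height $2k+1$. We have $x<y$ exactly when $\mathrm{ht}(x)<\mathrm{ht}(y)$. In particular $\mathrm{id}$ is comparable with everything, while $a+k$ and $b+k$ are incomparable.

Define
$$x^l(j)=\min\{i:x(i)\ge j\},\qquad x^r(j)=\max\{i:x(i)\le j\}.$$
Then $a^l=b^r=a-1$ and $b^l=a^r=b-1$. Also $(x+k)^l(j)=x^l(j-k)$, and likewise for $r$. So $l$ and $r$ are mutually inverse bijections of $K$ that negate heights.

Since $x^lx\le\mathrm{id}\le xx^l$ and $xx^r\le\mathrm{id}\le x^rx$, the monoid $K$ is a pregroup. It is residuated by $x/y=xy^l$ and $y\backslash x=y^rx$, so
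$$x/(y\backslash x)=xx^ly. \tag{1}$$
Here $xx^l=a$ if $x$ takes only even values, and $xx^l=b$ if it takes only odd values.

Our alphabet is the ten-element interval
$$P=\{x\in K:\mathrm{id}\le x\le a+4\}.$$
Call its least element $\alpha$ and its greatest $\beta$. The other letters are $a_k=a+k-1$ and $b_k=b+k-1$ for $1\le k\le4$, and we say that these have *rank* $k$. The two letters of rank $3$ are called *bits*.

An alternating product of $k\ge1$ factors $a,b$ ending in $c$ equals $c+k-1$. We may therefore spell the letters as alternating words, with $\alpha$ empty and $\beta=ababa$. The order of $P$ is then the subsequence order.

Given types $Q_a,Q_b$, define iterated type raising by
$$\uparrow_\varepsilon A=A,\qquad \uparrow_{cv}A=Q_c/((\uparrow_vA)\backslash Q_c)\quad(c\in\{a,b\}).$$
Raising is monotone and $A\vdash\ \uparrow_cA$. Hence, without any use of product rules,
$$x\le y\text{ in }P\quad\Longrightarrow\quad \uparrow_xA\ \vdash\ \uparrow_yA. \tag{2}$$

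### 4.2 Encoding a Computation

**Definition 4.1 (Word System).** A word system is a finite set of constraints $X\le Y$ and $XY=Z$, where $X,Y,Z$ are variables or fixed nonempty words over $P$. Variables range over $P^*$, and $X\le Y$ means that the words have equal length and are ordered letter by letter. A solution is *positive* if no variable is empty.

We also write equations between longer concatenations, understanding that fresh variables name the partial products. Word equations alone are decidable [Mak77]. The next lemma shows what the order adds.

**Lemma 4.2.** *Let $\Phi$ be an $m$-ary relation on bits. There is a finite set of inequalities in $X_1,\dots,X_m$, variables $\bar x$ for $x\in P$, and auxiliary variables, with the following property. When $\bar x=x^n$ for all $x$, the auxiliary variables can be given satisfying values exactly when each $X_j$ is a word of $n$ bits and every column of $(X_1,\dots,X_m)$ belongs to $\Phi$.*

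*Proof.* Inequalities act column by column, and the $\bar x$ supply all letters in each column. So it suffices to treat one column.

A letter $y$ has rank $k\in\{2,3\}$ exactly when
$$a_{k-1},b_{k-1}\le y\le a_{k+1},b_{k+1}.$$
This lets us require the entries $x_1,\dots,x_m$ to be bits. Next, if $y,y'$ have rank $2$ and $x,c$ have rank $3$, then
$$\exists v\ (y,y'\le v\le x,c)\quad\iff\quad y=y'\ \text{ or }\ x=c.$$

Write $\Phi$ as a conjunction of clauses $x_1=c_1\vee\dots\vee x_m=c_m$. Such a clause holds exactly when there are letters $y_0=a_2,y_1,\dots,y_m=b_2$ of rank $2$ such that $y_{j-1}=y_j$ or $x_j=c_j$ for every $j$. The two displays express this by inequalities. ∎

Fix a deterministic Turing machine with a $\Sigma^0_1$-complete halting set. It has one tape, infinite to the right, and never moves off the left end. Let $\Lambda$ consist of its tape symbols, its pairs of a state and a tape symbol, and two new symbols $\#$ and $\mathsf h$. Define $\delta:\Lambda^3\to\Lambda$ by the first applicable case:

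- If an argument is $\mathsf h$ or contains a halting state, the value is $\mathsf h$.
- If the middle argument is $\#$, the value is $\#$.
- Otherwise the value is the next content of the middle cell. On triples with two or more heads it is arbitrary.

Thus a head that moves onto $\#$ disappears.

For an input $w$, let $w_0\in\Lambda^+$ be the initial configuration, and let $\square$ be the blank. Given $k\ge0$, define an infinite sequence by
$$c_0\cdots c_{m-1}=\#\,w_0\,\square^k\,\#,\qquad c_{i+m}=\delta(c_i,c_{i+1},c_{i+2}). \tag{3}$$
Until the machine halts or runs out of space, this lists its configurations, separated by $\#$. If $\mathsf h$ occurs, the machine halts on $w$. Conversely, if it halts, then $\mathsf h$ occurs for all large $k$. In that case $c_i=\mathsf h$ for all large $i$, because $\mathsf h$ is copied at the coprime distances $m$ and $m-1$.

Encode $\Lambda$ injectively by tuples of bits, and let $\lambda_j$ give the $j$-th bit, extended letterwise to words. The word system $\mathcal S_0(w)$ has three parts.

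1. For each $x\in P$, it has variables $\bar x,\tilde x$ and constraints
$$x\bar x=\bar xx,\quad \bar x\le\bar\beta,\qquad x\tilde x=\tilde xx,\quad \tilde x\le\tilde\beta.$$
2. For each $j$, let $I_j$ abbreviate $\lambda_j(\#w_0)\,\widetilde{\lambda_j(\square)}\,\lambda_j(\#)$. With fresh variables, it has
$$I_jY_j=X_jF_j=\lambda_j(c_0)X'_jF'_j=\lambda_j(c_0c_1)X''_jF''_j,\qquad Y_j=Y'_j\lambda_j(\mathsf h).$$
3. It has the inequalities of Lemma 4.2 saying that, in each column, the tuples $(X_j),(X'_j),(X''_j),(Y_j)$ encode symbols $c,c',c'',\delta(c,c',c'')$.

Only the fixed words of this system depend on $w$.

**Lemma 4.3.** *If $\mathcal S_0(w)$ has a solution, the machine halts on $w$. If it halts on $w$, there is a positive solution in which $8$ divides the lengths of $\bar\beta$ and $\tilde\beta$.*

*Proof.* Part 1 says that $\bar x=x^n$ and $\tilde x=x^k$, with $n,k$ independent of $x$. Let $d_0,\dots,d_{m+n-1}$ be the columns of $(I_jY_j)_j$. By part 2, the $i$-th columns of $(X_j),(X'_j),(X''_j),(Y_j)$ are $d_i,d_{i+1},d_{i+2},d_{i+m}$. Since $m\ge3$, part 3 and induction show that $d_i$ encodes $c_i$. The last column encodes $\mathsf h$, so the machine halts.

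Conversely, take $k$ and then $n$ to be sufficiently large multiples of $8$, and read the values from (3). All of them are nonempty. ∎

### 4.3 Wreath Products

We now place the words inside residuated monoids.

**Definition 4.4 (Wreath Product).** Let $R$ be a residuated monoid. The elements of $R\wr\mathbb Z$ are the pairs $(f,n)$, where $n\in\mathbb Z$ and $f:\mathbb Z\to R$ equals $1$ at all but finitely many positions. We call $n$ the *degree* and $f(i)$ the *lamp* at $i$. Elements of equal degree are ordered lampwise, and elements of different degrees are incomparable. The operations are
$$\begin{aligned}
(f,m)(f',n)&=(i\mapsto f(i)f'(i-m),\ m+n),\\
(h,k)/(f,n)&=(i\mapsto h(i)/f(i-k+n),\ k-n),\\
(f,n)\backslash(h,k)&=(i\mapsto f(i+n)\backslash h(i+n),\ k-n).
\end{aligned}$$

Residuation holds lampwise, so this is a residuated monoid. When describing an element, we omit the lamps equal to $1$. The formulas show that $q/(x\backslash q)$ has the degree of $x$ and has lamp $q(i)/(x(i)\backslash q(i))$ at $i$. Thus *raising acts lamp by lamp*.

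We say that $R$ *carries* $P$ if it contains an order-isomorphic copy of $P$ with the following properties.

- **(R1)** Every element between $\alpha$ and $\beta$ belongs to $P$.
- **(R2)** For $x\in R$, if $x\le1$ and $1/x\le1$, then $x=1$.
- **(R3)** For $x\in P$, we have $(1/x)\backslash1=x$.
- **(R4)** We have $\beta(1/\alpha)\not\le1$.

The monoid $K$ carries $P$, by Section 4.1.

When $R$ carries $P$, identify a word $x_0\cdots x_{n-1}$ with the element of degree $n$ having lamp $x_i$ at $i$. This identification preserves products, and it preserves and reflects the order.

**Definition 4.5 (Weak Solution).** A weak solution of a word system assigns elements of $R\wr\mathbb Z$ to its variables so that all inequalities hold and, for each constraint $XY=Z$,
$$XY\le Z\qquad\text{and}\qquad(1/X)Z\le Y.$$

An exact equality $XY=Z$ implies both conditions. The weaker form will serve for the product-free calculus.

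Obtain $\mathcal S(w)$ from $\mathcal S_0(w)$ by adding, for each variable $X$ of $\mathcal S_0(w)$, fresh variables and the constraints
$$X^-\le X\le X^+,\qquad \alpha X^-=X^-\alpha,\qquad \beta X^+=X^+\beta.$$
The next lemma shows that these constraints exclude every value that is not a word.

**Lemma 4.6.** *If $R$ carries $P$ and $\mathcal S(w)$ has a weak solution in $R\wr\mathbb Z$, then the machine halts on $w$.*

*Proof.* Suppose $XY=Z$ holds weakly. Let $X=(f,n)$, and let $y,z$ be the lamp functions of $Y,Z$. Then the degrees add, and for all $i$,
$$f(i)\,y(i-n)\le z(i),\qquad (1/f(i))\,z(i)\le y(i-n). \tag{4}$$
This has three consequences.

- **(a)** If $f(i)=1$, then $z(i)=y(i-n)$.
- **(b)** If $f(i)\in P$ and $y(i-n)=1$, then $z(i)=f(i)$, by (R3).
- **(c)** If $y(i-n)=z(i)=1$, then $f(i)=1$, by (R2).

Now let $x\in P$ and $U=(f,n)$, and suppose that $xU=Z$ and $Ux=Z$ both hold weakly. By (a), the first gives $z(i)=f(i-1)$ for $i\ne0$. We apply (a)–(c) to the second.

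For $i>\max(n,0)$, (a) shows that $f(i)=1$ implies $f(i-1)=1$. Starting far to the right, we get $f(i)=1$ for all $i\ge\max(n,0)$.

*First case: $n\ge0$.* For $i<0$, (c) shows that $f(i-1)=1$ implies $f(i)=1$. Starting far to the left, we get $f(i)=1$ for all $i<0$. If $n>0$, then (a) gives $f(n-1)=z(n)=x$, and (b) propagates this value down to position $0$. Hence $U=x^n$.

*Second case: $n<0$.* Here $f(0)=1$, so $z(0)=1$ by (a). Applying (4) to $xU=Z$ at position $0$ gives $x\,f(-1)\le1$ and $1/x\le f(-1)$.

The elements $X^-\le X\le X^+$ have a common degree $n$. If $n<0$, the second case gives
$$\beta(1/\alpha)\le\beta\,X^-(-1)\le\beta\,X^+(-1)\le1,$$
contrary to (R4). So $\alpha^n\le X\le\beta^n$ with $n\ge0$, and $X$ is a word by (R1).

Between words, (a) and (b) turn a weak equation into an exact one. We thus have a solution of $\mathcal S_0(w)$, and Lemma 4.3 applies. ∎

### 4.4 Spacing the Letters

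Our types for letters will have unwanted lamps near the useful one. We avoid these by reading only every eighth position. For $p\in\mathbb Z$ and $\epsilon=\pm1$, define
$$\rho_{p,\epsilon}(f,8\epsilon n)=(i\mapsto f(p+8\epsilon i),\ n).$$
This map is defined on the elements of degree divisible by $8$. By Definition 4.4, it preserves the order, the product and both divisions.

Obtain $\mathcal S^+(w)$ from $\mathcal S(w)$ by adding $\bar\beta=V_1^8$ and $\tilde\beta=V_2^8$, with fresh variables.

**Lemma 4.7.**

*(i) If the machine halts on $w$, then $\mathcal S^+(w)$ has a positive solution.*

*(ii) Assign integers to the variables and fixed words of $\mathcal S^+(w)$, equal across inequalities and additive across equations. If all fixed words receive multiples of $8$, so do all variables of $\mathcal S(w)$.*

*Proof.* For (i), extend the solution of Lemma 4.3 by the appropriate powers of $\alpha$ and $\beta$.

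For (ii), the new equations give the claim for $\bar\beta$ and $\tilde\beta$. Inequalities pass it to all $\bar x,\tilde x$ and to the variables of part 3. The value of every remaining variable of $\mathcal S(w)$ is obtained from these and from fixed words by addition and subtraction. ∎

## 5 Unification without Constants

### 5.1 A Model without a Unit

Let $M=K\wr\mathbb Z$ and $\kappa=a-1$. Then $\kappa<\mathrm{id}$, $\kappa^r=a$, $\kappa^l=b$ and $\kappa\kappa^l=b$. Let $g\in M$ have degree $1$ and lamp $\kappa$ at $0$. Put
$$N=\{g\}\ \cup\ \{(f,2)\in M:f(i)\le\mathrm{id}\text{ for all }i\}\ \cup\ \{x\in M:\deg x\ge3\}.$$
We use the product of $M$ and the larger order
$$x\preceq y\quad\iff\quad \deg x>\deg y\ \text{ or }\ x\le y.$$

**Lemma 5.1.** *$(N,\preceq)$ is a residuated semigroup. If a quotient of two elements of $N$ equals $q$ in $M$, then in $N$ it equals*
$$\lfloor q\rfloor=\begin{cases}
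q&\text{if }\deg q\ge3,\\
(i\mapsto\min(q(i),\mathrm{id}),\ 2)&\text{if }\deg q=2,\\
(i\mapsto\mathrm{id},\ 2)&\text{if }\deg q=1\text{ and }g\not\le q,\\
g&\text{otherwise.}
\end{cases}$$

*Proof.* The set $N$ is closed under products, because $gg\in N$ and all other products have degree at least $3$. Since degrees add, the divisions of $M$ are also residuals for $\preceq$. In each of the four cases, $\lfloor q\rfloor$ is the greatest element of $N$ that is $\preceq q$. The minimum in the second case exists because $\mathrm{id}$ is comparable with everything. Hence, for $x,y,v\in N$, we have $xy\preceq v$ exactly when $x\preceq\lfloor v/y\rfloor$, and likewise for $\backslash$. ∎

In $N$ we have $x/x=g$ and $g/x=g$ for every $x$. Consequently, *the value of a type built from $e=z/z$ does not depend on the value of $z$*. Such types will take the place of constants.

### 5.2 Letters as Types

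Define
$$T=e^4/(e^4/e),\qquad Q_a=T^2\cdot(e\backslash T^2)\cdot T^2,\qquad Q_b=(T^2/e)\cdot T^4.$$
Raising with these $Q_a,Q_b$, put
$$\begin{aligned}
O_1&=e\cdot T^3, & B_x&=\ \uparrow_x((e/e)\cdot O_1)\quad(x\in P),\\
O_2&=\ \uparrow_{ababab}(e^3\cdot T^2), & C&=(e/e)\cdot O_2.
\end{aligned}$$
Note that $B_\alpha=(e/e)\cdot O_1$. By (2), $x\le y$ implies $B_x\vdash B_y$.

**Lemma 5.2.** *In $N$, the types $O_1,O_2$ have degree $7$, and $B_x,C$ have degree $8$. The type $B_x$ has lamps $\kappa$ at $0,1$ and $x$ at $3$. The type $C$ has lamps $\kappa$ at $0,1,2,3$ and $b+5$ at $4$.*

*Proof.* The quotient $g^4/g$ has degree $3$ and lamp $\kappa\kappa^l=b$ at $3$. Dividing $g^4$ by it in $M$ gives degree $1$ and lamp $b^l<\mathrm{id}$ at $4$. This element is not above $g$. By Lemma 5.1, $T$ has degree $2$ and all its lamps are $\mathrm{id}$.

Next, $e\backslash T^2$ has degree $3$ and lamp $\kappa^r=a$ at $-1$, while $T^2/e$ has degree $3$ and lamp $\kappa^l=b$ at $3$. So each $Q_c$ has degree $11$ and the single lamp $c$ at $3$.

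When an element of degree $7$ or $8$ is raised by $Q_c$, both quotients have degree at least $3$, so they are computed as in $M$. By (1), raising multiplies the lamp at $3$ on the left by $cc^l=c$ and changes nothing else. The stated values follow. ∎

In particular, $\rho_{3,1}$ sends the value of $B_x$ to the letter $x$.

### 5.3 Comparing Degrees

In $N$, a sequent $X\vdash X'$ holds whenever $\deg X>\deg X'$, regardless of the lamps. To use the lamps, we must force the degrees to agree.

For types $H,O$ built from $e$, let $\mathrm{Cmp}_{H,O}(U,V)$ be the following system, with $Y,Z$ fresh:
$$e/Z,\ (O\cdot Y)/H\ \vdash\ Y, \tag{5}$$
$$Y,U,U,U\ \vdash\ V\cdot V\cdot V\cdot e. \tag{6}$$
The intended $Y$ converts a prescribed number of copies of $H$ into copies of $(e/e)\cdot O$. The next two lemmas show that this number can be arbitrarily large, although (5) bounds the degree of $Y$ in $N$.

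**Lemma 5.3.** *For every $n\ge1$, the assignment $z\mapsto z$, $U\mapsto H^n$, $V\mapsto((e/e)\cdot O)^n$ extends to a unifier of $\mathrm{Cmp}_{H,O}(U,V)$ in $\mathbf L$.*

*Proof.* By Lemma 2.2, choose $Z$ with $(O\cdot e)/H\vdash Z$ and $e\vdash Z$. Put
$$\varphi(A)=(e/Z)\cdot((O\cdot A)/H).$$
The first property of $Z$ gives $\varphi(e)\vdash e$. Since $\varphi$ is monotone, $\varphi^{k+1}(e)\vdash\varphi^k(e)$ for all $k$.

The second property gives $e/Z\vdash e/e$, so $\varphi(A),H\vdash(e/e)\cdot O\cdot A$. By induction,
$$\varphi^k(e),H^k\vdash((e/e)\cdot O)^k\cdot e.$$
Take $Y=\varphi^{3n}(e)$. ∎

**Lemma 5.4.** *Let $(H,O)$ be $(B_\beta,O_2)$ or $(C,O_1)$. Every solution of $\mathrm{Cmp}_{H,O}(U,V)$ in $N$ satisfies $\deg V\le\deg U$.*

*Proof.* Let $Y=(f,n)$. We first show that $n\le3$. Suppose that $n\ge4$.

The quotient $(O\cdot Y)/H$ has degree $n-1\ge3$, so it is computed as in $M$. Also $e/Z=g$. Both sides of (5) thus have degree $n$, and the inequality holds lampwise. Write $h$ and $o$ for the lamp functions of $H$ and $(e/e)\cdot O$. Then
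$$o(i)\,f(i-8)\,h(i-n)^l\le f(i)\qquad\text{for all }i. \tag{7}$$

Both $h$ and $o$ equal $\mathrm{id}$ outside $\{0,\dots,7\}$. Fix $j$ in this set, and let $j'$ be the residue of $j-n$ modulo $8$. Chain the inequalities (7) along $j+8\mathbb Z$, from far left to far right. Since $f=\mathrm{id}$ at both ends, we obtain
$$o(j)\,h(j')^l\le\mathrm{id}.$$
Hence $o(j)\le h(j')^{ll}$, and so $\mathrm{ht}(o(j))\le\mathrm{ht}(h(j'))$. The map $j\mapsto j'$ is a permutation. By Lemma 5.2, the heights are:

| type | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $B_\alpha$ | −1 | −1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $B_\beta$ | −1 | −1 | 0 | 9 | 0 | 0 | 0 | 0 |
| $C$ | −1 | −1 | −1 | −1 | 11 | 0 | 0 | 0 |

In the first case, $o$ comes from $C$ and $h$ from $B_\beta$, but $11$ exceeds every entry for $h$. In the second case, $o$ comes from $B_\alpha$ and $h$ from $C$. The four negative entries for $h$ would require four negative entries for $o$, and there are only two. Both cases are impossible, so $n\le3$.

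Now (6) gives $3+3\deg U\ge3\deg V+1$. As degrees are integers, $\deg V\le\deg U$. ∎

### 5.4 The Main Theorem

**Theorem 5.5.** *Unifiability in $\mathbf L$, without constants, is $\Sigma^0_1$-complete. This remains true for systems with a fixed number of sequents and variables.*

*Proof.* The problem is in $\Sigma^0_1$, since derivability is decidable. For hardness, translate $\mathcal S^+(w)$ as follows.

- Replace each fixed word $x_1\cdots x_n$ by the product $B_{x_1}\cdots B_{x_n}$.
- Replace each equation $X_1X_2=X_3$ by $X_1\cdot X_2\vdash X_3$ and $X_3\vdash X_1\cdot X_2$.
- Replace each inequality $X\le X'$, using fresh $U,V,W$, by
$$W\vdash X,\quad X\vdash X',\quad X'\vdash U,\quad \mathrm{Cmp}_{B_\beta,O_2}(U,V),\quad \mathrm{Cmp}_{C,O_1}(V,W).$$

All atoms of the resulting system, including $z$, are variables. The numbers of sequents and variables do not depend on $w$.

Suppose the machine halts on $w$. Take a positive solution from Lemma 4.7(i), translate its words into products of the $B_x$, and leave $z$ unchanged. The translated equations are derivable by associativity. For an inequality between words of length $n$, put
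$$W=B_\alpha^n,\qquad U=B_\beta^n,\qquad V=C^n.$$
The first three sequents follow from (2), and Lemma 5.3 handles both comparisons. So the system is unifiable.

Conversely, a unifier gives a solution in $N$. For each inequality, Lemma 5.4 yields
$$\deg W\ge\deg X\ge\deg X'\ge\deg U\ge\deg V\ge\deg W.$$
Hence $\deg X=\deg X'$, and $X\le X'$ holds in $M$. The equations hold in $M$ as well, since $\preceq$ is antisymmetric. By Lemma 4.7(ii), every variable of $\mathcal S(w)$ has degree divisible by $8$. Applying $\rho_{3,1}$ gives a weak solution of $\mathcal S(w)$ in $K\wr\mathbb Z$. By Lemma 4.6, the machine halts on $w$. ∎

**Corollary 5.6.** *Admissibility in $\mathbf L$ is $\Pi^0_1$-complete. In particular, the admissible rules of $\mathbf L$ have no recursively enumerable basis.*

*Proof.* Failure of admissibility is witnessed by a substitution. For hardness, take a system as the premises and $p\vdash q$ as the conclusion, with $p,q$ fresh. This rule is admissible exactly when the system has no unifier. A recursively enumerable basis would make the set of admissible rules recursively enumerable. ∎

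## 6 The Product-free Calculus

In $N$, every product-free system without constants is solved by giving all variables the value $g$. So the product-free calculus needs another model. We allow one constant $s$, which every Lambek grammar has as its sentence type.

### 6.1 A Model with a New Unit

Adjoin to $K$ a central invertible element $u$. Order the elements $u^kx$ lexicographically: $u^kx\le u^{k'}x'$ if $k>k'$, or if $k=k'$ and $x\le x'$. This is again a pregroup, and its unit, which we now call $\top$, is comparable with every element.

Let $J$ be the set of elements below or equal to $\top$. It is a residuated monoid, with $x/y=\min(\top,xy^l)$ and $y\backslash x=\min(\top,y^rx)$.

Finally, let $K'=J\cup\{1\}$, where $1$ is a new unit. For $x\in J$, declare that $x<1$ exactly when $x\le u$, and that $1<x$ exactly when $x=\top$.

Fix an order-reversing bijection $x\mapsto x^*$ of $P$.

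**Lemma 6.1.** *$K'$ is a residuated monoid whose divisions extend those of $J$, with $1/y=u/y$ and $y\backslash1=y\backslash u$ for $y\in J$. It carries $P$ under the embedding $x\mapsto(x^*)^l$.*

*Proof.* For $y,v\in J$, the quotient $v/y$ remains a residual, because
$$1y\le v\iff v/y=\top\iff1\le v/y.$$
If $y\in J$, then $xy\in J$ for all $x\in K'$, so $xy\le1$ is equivalent to $xy\le u$. Division by $1$ changes nothing. The other division is symmetric.

The image of $P$ is an interval of $J$ whose least element is above $u$. That element is not below $1$, so (R1) holds. If $x<1$, then $1/x=\top\not\le1$, which gives (R2).

For $v\ge\mathrm{id}$ in $K$, we have $1/v^l=uv^{ll}$ and $(uv^{ll})\backslash u=v^l$, which gives (R3). The product in (R4) is $u(a+4)^{ll}$. This is strictly above $u$, so it is not below $1$. ∎

### 6.2 Letters as Types

Interpret $s$ in $K'\wr\mathbb Z$ with degree $1$ and with lamps
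$$u,\qquad u(b-1),\qquad u(a-1)$$
at positions $0,1,2$. Put $r=s/s$ and $\tau=r/s$.

For $j=0,1,2$, obtain $\Theta_j$ from $s$ by applying $A\mapsto\tau\backslash A$ exactly $3-j$ times and then $A\mapsto A/\tau$ four times. Raising with $Q_a=\Theta_1$ and $Q_b=\Theta_2$, define
$$D_x=\ \uparrow_{x^*}\Theta_0,\qquad [x_1\cdots x_n]=(\cdots(r/D_{x_1})/\cdots)/D_{x_n}.$$

**Lemma 6.2.** *The type $[W]$ has degree $-8|W|$. The map $\rho=\rho_{-5,-1}$ sends the value of $r$ to the unit and the value of $[W]$ to the word $W$.*

*Proof.* The map $\rho$ reads the positions in $3+8\mathbb Z$. The type $r$ has degree $0$ and lamps $\top$ at $0,1,2$, so $\rho$ sends it to the unit.

The type $\tau$ has degree $-1$ and lamps $\top$ at $-1,\dots,2$. Dividing by it increases the degree by one. On the right, it leaves each lamp belonging to $J$ in place. On the left, it moves each such lamp one position to the right. Both operations preserve the property that all lamps other than $1$ lie between position $0$ and the degree plus $2$.

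Thus $\Theta_j$ has degree $8-j$, and its lamp at $3$ is the lamp of $s$ at $j$. Its lamps elsewhere in $3+8\mathbb Z$ are $1$.

If $v\ge\mathrm{id}\ge y$ in $K$, then in $J$ we have
$$(uv)\backslash(uy)=v^ry,\qquad (uy)/(v^ry)=u\,yy^lv.$$
For $y=b-1$ and $y=a-1$, the factor $yy^l$ is $a$ and $b$, respectively. Since raising acts lamp by lamp, $D_x$ has degree $8$, lamp $ux^*$ at $3$, and lamp $1$ elsewhere in $3+8\mathbb Z$.

So $\rho(D_x)$ has degree $-1$ and the single lamp $ux^*$ at $-1$. Dividing a word by it on the right appends the lamp $1/(ux^*)=(x^*)^l$, which represents $x$. ∎

### 6.3 Undecidability

**Theorem 6.3.** *For product-free systems whose only constant is $s$, unifiability is $\Sigma^0_1$-complete in each of $\mathbf L_{\backslash/}$, $\mathbf L$, $\mathbf L^*$ and $\mathbf L_1$.*

*Proof.* Translate $\mathcal S^+(w)$ by replacing each fixed word $W$ by $[W]$, each inequality $X\le Y$ by $X\vdash Y$, and each equation $XY=Z$ by
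$$X/r,\ Y\vdash Z\qquad\text{and}\qquad r/X,\ Z\vdash Y. \tag{8}$$

If the machine halts, take a positive solution and replace each value $W$ by $[W]$. The inequalities become derivable in $\mathbf L_{\backslash/}$ by (2), since both $x\mapsto x^*$ and division reverse the order.

For (8), let $Y=[y_1\cdots y_n]$ and $\Delta=D_{y_n},\dots,D_{y_1}$. Then $Y,\Delta\vdash r$ and $Z,\Delta\vdash X$. Hence $X/r,Y,\Delta\vdash X$ and $r/X,Z,\Delta\vdash r$. Discharging $\Delta$ gives (8).

Conversely, a unifier in any of the four calculi gives a solution in $K'\wr\mathbb Z$ with our value for $s$. Its degrees satisfy the hypotheses of Lemma 4.7(ii), so we may apply $\rho$ to all variables of $\mathcal S(w)$. By Lemma 6.2, the result is a weak solution. Lemmas 6.1 and 4.6 show that the machine halts. ∎

By Example 2.5, the constant cannot be removed for $\mathbf L^*$.

**Corollary 6.4.** *Unifiability with two constants is undecidable in the calculus of pregroups.*

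*Proof.* Let the constants be $s$ and $q$. Use the same translation, with $\Theta_0=s$, $Q_a=q$ and $Q_b=r/(r/q)$. Halting gives a unifier as before.

For the converse, work in the pregroup $K\wr\mathbb Z$. Give $s$ degree $-1$ and only unit lamps. Give $q$ degree $0$ and lamp $a$ at $-1$. Then $r$ is the unit, and $D_x$ has degree $-1$ and lamp $x^*$ at $-1$. So $[W]$ denotes $W$ under the embedding $x\mapsto(x^*)^l$. The monoid $K$ also carries $P$ under this embedding, and Lemma 4.6 applies. ∎

## 7 Learning Rigid Lambek Grammars from Structures and Strings

We use the setting of [Bon06]. A rigid grammar $G$ assigns at most one product-free type to each word. It generates a string if the types of its words derive $s$. A *proof-tree structure* is a natural deduction with the types erased and with words at its undischarged leaves. The grammar generates such a structure if the types can be restored, in agreement with $G$, so that the root has type $s$.

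We write $\mathrm L(G)$ and $\mathrm{PL}(G)$ for the generated strings and structures. A substitution instance $\sigma[G]$ is obtained by applying $\sigma$ to all assigned types, with $s$ constant.

We first show that a learner cannot decide whether its current hypothesis can be instantiated to cover new strings.

**Proposition 7.1.** *There are a fixed vocabulary and a fixed finite set $E$ of strings of length at most three such that it is undecidable, given a rigid grammar $G_0$, whether $E\subseteq\mathrm L(\sigma[G_0])$ for some $\sigma$.*

*Proof.* Each $[W]$ is interderivable with $s/([W]\backslash s)$. One direction is raising. For the other, let $W=x_1\cdots x_n$ and $\Delta=D_{x_n},\dots,D_{x_1},s$. Then $\Delta\vdash[W]\backslash s$, so $s/([W]\backslash s),\Delta\vdash s$, and we discharge $\Delta$.

In the system of Theorem 6.3, replace each $[W]$ by $s/([W]\backslash s)$ and each variable $X$ by $s/X$. A unifier of the new system yields one of the old. If the machine halts, the new system is unified by using $[W]\backslash s$ in place of each intended value $[W]$.

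Every succedent now has the form $s/A$, and $\Gamma\vdash s/A$ is equivalent to $\Gamma,A\vdash s$. We obtain a fixed number of sequents with succedent $s$, each with two or three antecedent types. Introduce one word for each occurrence of an antecedent type, and let $G_0$ assign it that type. Let $E$ consist of the strings spelling the antecedents. ∎

Structures can in turn prescribe the hypothesis. This gives a problem whose input consists of examples alone.

**Theorem 7.2.** *For the same fixed set $E$, it is undecidable, given a finite set $D$ of proof-tree structures, whether some rigid Lambek grammar $G$ satisfies $D\subseteq\mathrm{PL}(G)$ and $E\subseteq\mathrm L(G)$. Here $D$ may contain words not occurring in $E$.*

*Proof.* Given $G_0$, take new words $v_A,t_A$ for $A=s$ and for every subtype $A$ of its types. Write $/\mathrm E$ and $\backslash\mathrm E$ for elimination nodes. Let $D$ consist of:

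- the single leaf $v_s$;
- $/\mathrm E(t_A,v_A)$ for each $A$;
- $/\mathrm E(t_A,/\mathrm E(v_{A/B},v_B))$ for each subtype $A/B$;
- $/\mathrm E(t_A,\backslash\mathrm E(v_B,v_{B\backslash A}))$ for each subtype $B\backslash A$;
- $/\mathrm E(t_A,c)$ whenever $G_0$ assigns $A$ to the word $c$.

Suppose a rigid $G$ generates $D$, and put $\sigma(X)=G(v_X)$ for each variable $X$. The first two items force $G(v_s)=s$ and $G(t_A)=s/G(v_A)$. The next two give $G(v_A)=\sigma(A)$ by induction on $A$. The last shows that $G$ agrees with $\sigma[G_0]$ on the old words.

Conversely, every $\sigma[G_0]$ extends by these formulas to a rigid grammar generating $D$. Now apply Proposition 7.1. ∎

**Corollary 7.3.** *No computable function of a sample of structures and strings bounds the size of the smallest rigid Lambek grammar generating it, when one exists.*

*Proof.* Up to renaming, there are finitely many grammars of bounded size over the words of the sample, and each can be tested. A computable bound would therefore contradict Theorem 7.2. ∎

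## 8 Conclusion and Further Research

Derivability in the Lambek calculus is decidable, but we have shown that unifiability and admissibility are not, even without constants.

For learning, this marks a limit of the unification method. With structures alone, the algorithm of [Bon06] finds a rigid grammar or reports that none exists. For classical categorial grammars the same can be done when strings are added, by trying their finitely many structures. For Lambek grammars, adding a fixed finite set of short strings makes the task undecidable.

Our methods leave several questions open. We do not know whether unifiability without constants is decidable in the product-free calculus, or whether admissibility without constants is decidable in $\mathbf L^*$. Our encoding of words uses associativity, so it does not apply to the non-associative calculus. Finally, it would be useful to find linguistically natural restrictions on types under which structures and strings can be fitted together efficiently.
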